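# Exact Stability Conditions for Nesterov's Algorithm in Quadratic and Near-Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Nesterov's accelerated gradient algorithm, with step size $s$ and momentum $1-r/k$ up to a summable error, finds a Nash equilibrium. Its continuous-time model is known to be unstable whenever the pseudo-gradient matrix has a non-real eigenvalue. For the algorithm itself, we give necessary and sufficient conditions for stability and for convergence in arbitrary quadratic games. The continuous-time criterion is their small-step limit.

We then show that the spectral test remains exact, globally, for a class of nonlinear games with individual convex constraints. The pseudo-gradient is the gradient of a $\mu$-strongly convex, $L$-smooth function plus an $\ell$-Lipschitz map, and we assume $s\le\min\{1/L,1/(2\mu)\}$. The algorithm converges in all such games if and only if $\ell\le\ell^\star$, where $\ell^\star$ is explicit and of order $\mu\sqrt{s\mu}$. For every $\ell\le\ell^\star$ we determine the worst-case error up to dimension-free constants. At the threshold it is of order $k^{-r/2}$.

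## 1 Introduction

Nesterov's accelerated gradient descent (NAGD) [9] is often studied through the differential equation of Su, Boyd, and Candès [15]. In a quadratic game with pseudo-gradient matrix $\mathcal G$, this equation is $\ddot x+\frac3t\dot x+\mathcal Gx=0$. Paek [12] proved that, for normal $\mathcal G$, it is stable exactly when all eigenvalues are real and non-negative, and that the positive modes then decay as $t^{-3/2}$. A later version [13] treats diagonalizable matrices, and lists defective matrices, nonlinear games, and discrete time as open directions. Ochoa, Abdelgalil, and Poveda [11] showed that arbitrarily small non-conservative terms can destabilize the equation, and restored stability by restarting.

This paper gives the spectral characterization for the algorithm that the players actually run, without restarts. Theorem 1 covers every matrix and every step size. It shows that a non-real eigenvalue within $30^\circ$ of the positive axis is harmless when the step lies in an explicit interval, and it recovers the criterion of [12, 13] as $s\to0$.

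Theorem 2 is the principal result. It concerns nonlinear, constrained games whose pseudo-gradient is a Lipschitz perturbation of the gradient of a $\mu$-strongly convex, $L$-smooth function. For $s\le\min\{1/L,1/(2\mu)\}$, it gives the exact size of perturbation up to which NAGD converges globally, and the exact order of the worst-case error up to that size. Although these games have no modal decomposition, none is worse, beyond a constant factor, than a two-player quadratic game with a normal matrix.

Several ingredients come from earlier work. Stability regions for constant momentum and non-symmetric matrices were computed by Zhang, Poupart, and Yu [16] and by Akian, Gaubert, Qu, and Saadi [1]. Our region $\overline\Omega$ is, up to $z\mapsto1-z$, the limiting region in [1]. Our modal asymptotics follow the discrete Levinson method [4]. For strongly convex minimization, which is the case $\ell=0$, linear convergence with momentum tending to one is due to Li, Shi, and Yuan [8] and Bao, Chen, and Li [2]. Our energy combines convexity inequalities in the manner of the integral quadratic constraints of Lessard, Recht, and Packard [7]. Gannot [5] and Gürbüzbalaban [6] used related tools for constant-momentum methods with inexact gradients. To our knowledge, neither the threshold in Theorem 2 nor its rate for $\ell>0$ was known.

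Section 2 fixes the setting. Section 3 develops the modal and energy estimates, and Section 4 derives the two theorems. Section 5 works through examples, and Section 6 discusses scope.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbb N(\mathcal G)$ and $\mathcal R(\mathcal G)$ for the null space and range. An eigenvalue is *semisimple* if all its Jordan blocks have size one. The relation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants.

### 2.2 Games and the Pseudo-Gradient

Player $i\in\{1,\dots,N\}$ chooses a vector $x^i$ and minimizes $J_i(x)+h_i(x^i)$. Here $J_i$ is differentiable in $x^i$, and $h_i$ is proper, closed, and convex, for example the indicator of a constraint set. Put $h(x)=\sum_ih_i(x^i)$. The *pseudo-gradient* is $F=(\nabla_{x^i}J_i)_{i=1}^N$.

A game is *quadratic* if $h=0$ and $F(x)=\mathcal Gx$. Its stationary points form $\mathbb N(\mathcal G)$, and they are Nash equilibria when each cost is convex in its player's action.

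**Definition 1** (Near-potential games). *For $0<\mu\le L$ and $\ell\ge0$, the class $\mathcal C(\mu,L,\ell)$ consists of all games, of any dimension, with $F=\nabla f+R$, where $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $R$ is $\ell$-Lipschitz on the whole space.*

If $\ell<\mu$, then $F$ is strongly monotone and Lipschitz. The game then has a unique Nash equilibrium $x^\star$, characterized by $-F(x^\star)\in\partial h(x^\star)$.

For $\lambda=a+ib$, let $\mathsf G_\lambda$ be the two-player game with scalar actions and costs
$$J_1=\tfrac a2(x^1)^2-bx^1x^2,\qquad J_2=\tfrac a2(x^2)^2+bx^1x^2.$$
Its pseudo-gradient matrix is normal and acts on $\mathbb R^2=\mathbb C$ as multiplication by $\lambda$. Taking $f=\frac\mu2\|x\|^2$ shows that $\mathsf G_\lambda\in\mathcal C(\mu,L,\ell)$ whenever $|\lambda-\mu|\le\ell$.

### 2.3 The NAGD Game Iteration

Given $s>0$ and arbitrary $x_0,x_1$, the players iterate
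$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{sh}\big(y_k-sF(y_k)\big),\qquad k\ge1.\tag{1}$$
Throughout, $\beta_k=1-\epsilon_k\in(0,1]$ satisfies, for some $r>0$,
$$\sum_k|\epsilon_k-r/k|<\infty.\tag{2}$$
This covers $\beta_k=k/(k+r)$. With $r=3$ it also covers the original rule of [9] and FISTA [3], after their initial momentum-free steps. By (2), the series $\sum\epsilon_k^2$ and $\sum|\epsilon_{k+1}-\epsilon_k|$ converge, and $\sum_{j<k}\epsilon_j-r\log k$ has a finite limit.

In a quadratic game, $(x_k,x_{k-1})=\Phi_k(s\mathcal G)(x_1,x_0)$, where
$$\Phi_k(z)=M(z,\beta_{k-1})\cdots M(z,\beta_1),\qquad M(z,\beta)=\begin{bmatrix}(1+\beta)(1-z)&-\beta(1-z)\\1&0\end{bmatrix}.$$
We call the iteration *stable* if $\sup_k\|\Phi_k(s\mathcal G)\|<\infty$. This is Lyapunov stability of the origin for the initial time $k=1$.

## 3 Modal and Energy-Based Stability Analysis

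### 3.1 The Stability Region

The eigenvalues of $M(z,1)$ are the roots of
$$\zeta^2=(1-z)(2\zeta-1).\tag{3}$$
Define
$$\Omega=\Big\{z\ne0:\ \Re\tfrac1z>\tfrac34+\big(\Im\tfrac1z\big)^2\Big\},$$
and let $\Gamma$ be the set of $z\neq0$ where equality holds instead. Then $\overline\Omega=\Omega\cup\Gamma\cup\{0\}$ and $\Omega\cap\mathbb R=(0,\frac43)$.

**Lemma 1** (Root location). *The larger root modulus of (3) is less than one on $\Omega$, equal to one on $\Gamma$, and greater than one outside $\overline\Omega$. The two moduli coincide exactly when $z\in[0,1]$.*

*Proof.* At $z=0$ there is the double root $1$. For $z\ne0$, the number $1$ is not a root, and the substitution $\sigma=\zeta/(\zeta-1)$ turns (3) into $\sigma^2=1-1/z$. The sign of $|\zeta|-1$ is the sign of $\Re\sigma-\frac12$, and the two roots correspond to $\pm\sigma$. The first claim now follows from
$$\Re\tfrac1z-\tfrac34-\big(\Im\tfrac1z\big)^2=\big(\tfrac14-(\Re\sigma)^2\big)\big(1+4(\Im\sigma)^2\big).$$
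The moduli $|\sigma|/|\sigma\mp1|$ coincide exactly when $\Re\sigma=0$, that is, when $z\in(0,1]$. □

### 3.2 Modal Asymptotics

For $z\notin[0,1]$, let $\zeta(z)$ be the root of larger modulus. It is holomorphic and differs from $0$ and $1$. Also $\zeta'(z)\ne0$, because $z=1-\zeta^2/(2\zeta-1)$.

**Lemma 2** (Modal asymptotics). *For each $z_0\notin[0,1]$ there is a matrix $\Psi\ne0$ such that, for every $j\ge0$,*
$$\Phi_k^{(j)}(z_0)=k^{j-r/2}\zeta(z_0)^k\Big[\big(\zeta'(z_0)/\zeta(z_0)\big)^j\Psi+o(1)\Big].\tag{4}$$

*Proof.* For $z$ in a small closed disc about $z_0$ and $\beta$ near $1$, the eigenvalues $\zeta_\pm(z,\beta)$ of $M(z,\beta)$ are holomorphic and satisfy $|\zeta_-/\zeta_+|\le\vartheta<1$. All estimates below are uniform on this disc, and $K$ is a large fixed index.

Implicit differentiation and (3) give
$$\partial_\beta\zeta_+(z,1)=\frac{(1-z)(\zeta-1)}{2\zeta-2(1-z)}=\frac\zeta2 .$$
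Hence $\zeta_+(z,\beta_i)=\zeta(z)\exp(-\epsilon_i/2+O(\epsilon_i^2))$. Put $\pi_k=\prod_{i=K}^{k-1}\zeta_+(z,\beta_i)$. By (2), $k^{r/2}\zeta^{-k}\pi_k$ converges to a nowhere vanishing limit.

Let $S_i=\left[\begin{smallmatrix}\zeta_+&\zeta_-\\1&1\end{smallmatrix}\right]$ and $\Delta_i=\operatorname{diag}(1,\zeta_-/\zeta_+)$, both evaluated at $(z,\beta_i)$. Then
$$\Phi_k=\pi_kS_kT_kS_K^{-1}\Phi_K,\qquad T_k=(\Delta_{k-1}+\Theta_{k-1})\cdots(\Delta_K+\Theta_K),$$
where $\Theta_i=(S_{i+1}^{-1}S_i-I)\Delta_i=O(|\epsilon_{i+1}-\epsilon_i|)$.

Since $\|\Delta_i\|=1$, a product of consecutive factors with indices at least $J$ differs from the corresponding product of the $\Delta_i$ by at most $\exp(\sum_{i\ge J}\|\Theta_i\|)-1$. The products of the $\Delta_i$ tend to $\operatorname{diag}(1,0)$. Thus $T_k$ is uniformly Cauchy, and for large $K$ its limit is within $\frac12$ of $\operatorname{diag}(1,0)$.

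The matrices $\lim S_k$ and $\Phi_K$ are invertible, the latter because $\det M(z,\beta)=\beta(1-z)$. So $k^{r/2}\zeta^{-k}\Phi_k$ converges uniformly, with a nonzero limit $\Psi$ at $z_0$. Its derivatives at $z_0$ are bounded in $k$ by Cauchy's estimates. Leibniz's rule gives (4). □

### 3.3 Identities for the Slowest Mode

For the rest of Section 3, assume
$$0<s\le\min\{1/L,\ 1/(2\mu)\}.\tag{5}$$
Put $m=s\mu$, $\rho=1-m\ge\frac12$, and $\delta=s\ell$, and define
$$\theta=\frac{\delta}{\sqrt{\rho(\rho m+\delta^2)}},\qquad \Lambda=(1+\theta)\Big(\rho+\frac{\delta^2}m\Big).\tag{6}$$
Define $\tau\in(0,1)$ and $\ell^\star$ by
$$\tau+\tau^2=\frac m\rho,\qquad \ell^\star=\frac{\rho\,\tau^{3/2}}s.\tag{7}$$
Since $m=\rho(\tau+\tau^2)$, we have $\ell^\star<\mu$.

From (6), $\theta$ increases strictly with $\delta$, and
$$\Lambda(1-\rho\theta^2)=\rho(1+\theta),\qquad \delta^2=\frac{\rho^2m\theta^2}{1-\rho\theta^2}.$$
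The last expression equals $\rho^2\tau^3$ at $\theta=\tau$. Therefore
$$\Lambda\le1\iff\theta\le\tau\iff\ell\le\ell^\star,\tag{8}$$
and equality holds simultaneously in all three.

We use the auxiliary constants
$$\kappa=\Lambda\theta,\quad c=\frac\rho\Lambda,\quad\alpha=\frac m{1+\theta},\quad g=\alpha+\rho,\quad\omega=\rho\alpha\kappa,$$
$$B=\frac\Lambda{1+2\kappa},\quad P=g(1+2\kappa),\quad A=B(P-\kappa).$$
From $c=(1-\rho\theta^2)/(1+\theta)$ and $g=(1+\rho\theta)/(1+\theta)$ we obtain
$$\begin{gathered}c+\theta g=1,\qquad g=c(1+\kappa),\qquad \rho+\kappa g=\Lambda,\\ \rho\Lambda g+\omega=\rho\Lambda,\qquad\theta\omega=\delta^2,\qquad BP=\Lambda g=\rho(1+\kappa).\end{gathered}\tag{9}$$

For any sequence $(x_k)$ in a Euclidean space, set
$$v_k=x_k-x_{k-1},\qquad \bar y_k=x_k+v_k,\qquad n_k=\alpha x_k+\rho v_k,\qquad w_k=x_{k+1}-\Lambda\bar y_k+\kappa x_k,$$
$$Q_k=\alpha\|x_k\|^2+\rho\|v_k\|^2,\qquad H_k=\rho\langle v_k,x_{k-1}\rangle-Q_k.$$
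The vector $w_k$ vanishes on the oscillation that will turn out to decay most slowly.

**Lemma 3** (Sequence identities). *Every sequence satisfies*
$$x_{k+1}-\rho\bar y_k=\theta n_{k+1}+cw_k,\tag{10}$$
$$Q_{k+1}-\Lambda Q_k=\theta\|n_{k+1}\|^2+2c\langle n_{k+1},w_k\rangle-cg\|w_k\|^2-\omega\|\bar y_k\|^2,\tag{11}$$
$$\rho n_{k+1}+\omega\bar y_k=\rho gw_k+\rho\Lambda v_k,\tag{12}$$
$$n_{k+1}=gw_k+A\bar y_k-\Lambda B\bar y_{k-1}-Bw_{k-1},\tag{13}$$
$$2\rho\Lambda\|v_k\|^2=Q_{k+1}+H_{k+1}-\Lambda H_k-\rho\langle w_k,x_k\rangle.\tag{14}$$

*Proof.* Write $X=x_{k+1}$, $x=x_k$, and $Y=\bar y_k$. Then $n_{k+1}=gX-\rho x$, $w_k=X+\kappa x-\Lambda Y$, and $v_k=Y-x$.

Identity (10) follows from $c+\theta g=1$ and $c\kappa=\rho\theta$. By (9), both sides of (11) expand to
$$g\|X\|^2-2\rho\langle X,x\rangle-\rho\kappa\|x\|^2+2\rho\Lambda\langle x,Y\rangle-\rho\Lambda\|Y\|^2.$$
Next, $n_{k+1}=gw_k+\Lambda g\bar y_k-\Lambda x_k$. This gives (12). It also gives (13), because
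$$\Lambda x_k=B(x_k+\kappa x_{k-1}+\kappa\bar y_k)=B(w_{k-1}+\Lambda\bar y_{k-1}+\kappa\bar y_k).$$
Finally, $\rho v_{k+1}=\rho w_k+\rho\Lambda v_k-\Lambda\alpha x_k$. Taking the inner product with $x_k$ gives (14). □

**Lemma 4** (Positivity). *If $\Lambda\le1$, then $A\ge B$ and $P(P-2\kappa)>\Lambda$.*

*Proof.* Put $S=\Lambda/\rho$. By (9), $S-1=\theta(1+\kappa)$, so $1\le S\le2$. It follows that
$$\kappa(1+\kappa)=\Lambda(S-1)\le1,\qquad S(S-1)=\kappa(1+\kappa)/\rho\le2\kappa(1+\kappa).$$
Let $u=1+\kappa+\kappa^2/2$ and $T=(1+\kappa)(1+2\kappa)/u\ge1$. Expansion gives
$$T(T-1)-2\kappa(1+\kappa)=\frac{\kappa^2(1+\kappa)(3+\kappa)(1-\kappa-\kappa^2)}{2u^2}\ge0.$$
Hence $S\le T$, and $P=(1+\kappa)(1+2\kappa)/S\ge u$. Thus $P-\kappa\ge1$, which gives $A\ge B$. Moreover,
$$P(P-2\kappa)=(P-\kappa)^2-\kappa^2\ge1+\kappa^4/4.$$
This exceeds $\Lambda$, since either $\kappa>0$ or $\Lambda=\rho<1$. □

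### 3.4 Nonlinear Games: An Energy Estimate

**Proposition 1** (Global decay). *Assume (5) and $\ell\le\ell^\star$. There is a constant $C$, depending only on $m$, $\delta$, and $(\beta_k)$, such that every trajectory of (1) in every game of $\mathcal C(\mu,L,\ell)$ satisfies*
$$\|x_k-x^\star\|^2+\|x_{k-1}-x^\star\|^2\le Ck^{-r}\Lambda^k\big(\|x_1-x^\star\|^2+\|x_0-x^\star\|^2\big),\qquad k\ge1.$$

*Proof.* Below, $C$ and $K$ denote constants with the stated dependence, which may be enlarged from line to line.

*Step 1: Normalization.* Translate so that $x^\star=0$, and put
$$\varphi(y)=s\big[f(y)-f(0)-\langle\nabla f(0),y\rangle\big]-\tfrac m2\|y\|^2,\qquad\psi(x)=s\big[h(x)-h(0)+\langle F(0),x\rangle\big].$$
Both functions are convex and non-negative, and both vanish at $0$. Since $sL\le1$, the gradient of $\varphi$ is $\rho$-Lipschitz.

With $p_k=\nabla\varphi(y_k)$ and $e_k=s(R(y_k)-R(0))$, the iteration becomes
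$$x_{k+1}+q_{k+1}=\rho y_k-p_k-e_k,\qquad q_{k+1}\in\partial\psi(x_{k+1}),\qquad\|e_k\|\le\delta\|y_k\|.\tag{15}$$
Set $\eta_k=e_k+\theta n_{k+1}$ and $\xi_k=cw_k+p_k$. Since $y_k=\bar y_k-\epsilon_kv_k$, identity (10) yields
$$cw_k=-\eta_k-p_k-q_{k+1}-\rho\epsilon_kv_k.\tag{16}$$

*Step 2: The non-potential term.* We claim that
$$\theta\|n_{k+1}\|^2-2\langle n_{k+1},\eta_k\rangle\le\omega\|y_k\|^2-\|\eta_k\|^2 .$$
If $\theta=0$, both sides vanish. Otherwise, expand $\|\eta_k-\theta n_{k+1}\|^2\le\theta\omega\|y_k\|^2$, divide by $\theta$, and use $\theta<1$.

Substitute (16) into the inner product in (11). Apply the claim, expand $\|y_k\|^2=\|\bar y_k-\epsilon_kv_k\|^2$, and use (12). This gives
$$\begin{aligned}Q_{k+1}-\Lambda Q_k\le{}&-\|\eta_k\|^2-cg\|w_k\|^2-2\langle p_k+q_{k+1},n_{k+1}\rangle\\&-2\epsilon_k\rho\Lambda\|v_k\|^2-2\epsilon_k\rho g\langle v_k,w_k\rangle+\omega\epsilon_k^2\|v_k\|^2.\end{aligned}\tag{17}$$

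*Step 3: The convex terms.* Let $k\ge2$, so that $\psi(x_k)$ is finite. The subgradient inequalities comparing $x_{k+1}$ with $0$ and with $x_k$, together with $\Lambda g\ge\rho$, give
$$\langle q_{k+1},n_{k+1}\rangle\ge g\psi(x_{k+1})-\rho\psi(x_k)\ge g\big(\psi(x_{k+1})-\Lambda\psi(x_k)\big).\tag{18}$$

A convex function with $\rho$-Lipschitz gradient satisfies [10, Theorem 2.1.5]
$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle+\tfrac1{2\rho}\|\nabla\varphi(y')-\nabla\varphi(y)\|^2.$$
Put $\chi_k=\varphi(y_k)-\|p_k\|^2/(2\rho)$. The choices $(y,y')=(0,y_k)$, $(y_k,0)$, and $(y_k,y_{k-1})$ give, respectively,
$$\chi_k\ge0,\qquad\langle p_k,y_k\rangle\ge\chi_k+\tfrac1\rho\|p_k\|^2,\qquad\langle p_k,y_k-y_{k-1}\rangle\ge\chi_k-\chi_{k-1}+\tfrac1\rho\langle p_k,p_k-p_{k-1}\rangle.$$
Add the last two with weights $A-\Lambda B$ and $\Lambda B$. Since $A\ge B$ by Lemma 4, the weights are non-negative and
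$$\langle p_k,Ay_k-\Lambda By_{k-1}\rangle\ge A(\chi_k-\Lambda\chi_{k-1})+\tfrac A\rho\|p_k\|^2-\tfrac Bc\langle p_k,p_{k-1}\rangle.$$
Combine this with (13) and the identity $cg\|w_k\|^2+2g\langle p_k,w_k\rangle=(1+\kappa)(\|\xi_k\|^2-\|p_k\|^2)$. Using $1+\kappa=BP/\rho$, we get
$$\begin{aligned}cg\|w_k\|^2+2\langle p_k,n_{k+1}\rangle\ge{}&2A(\chi_k-\Lambda\chi_{k-1})+(1+\kappa)\big(\|\xi_k\|^2-\Lambda\|\xi_{k-1}\|^2\big)+D_k\\&+2\langle p_k,A\epsilon_kv_k-\Lambda B\epsilon_{k-1}v_{k-1}\rangle,\end{aligned}\tag{19}$$
where
$$D_k=\frac B\rho\Big[\Lambda P\|\xi_{k-1}\|^2-2\Lambda\langle p_k,\xi_{k-1}\rangle+(P-2\kappa)\|p_k\|^2\Big].$$
This quadratic form is positive definite by Lemma 4. Fix $\nu\in(0,\frac12]$, depending only on $m$ and $\delta$, such that $D_k\ge2\nu(\|p_k\|^2+\|\xi_{k-1}\|^2)$.

*Step 4: The energy.* Define $\hat\epsilon_k=\epsilon_k+\epsilon_{k-1}$ and
$$V_k=Q_k+2g\psi(x_k)+2A\chi_{k-1}+(1+\kappa-\nu)\|\xi_{k-1}\|^2+\nu\|p_{k-1}\|^2,$$
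$$Z_k=\big(\|\eta_k\|^2+\|p_k\|^2+\|\xi_k\|^2\big)^{1/2}.$$
Every term of $V_k$ is non-negative. So $x_k$, $x_{k-1}$, and $w_{k-1}=(\xi_{k-1}-p_{k-1})/c$ have norm at most $C\sqrt{V_k}$. The same holds for $x_{k-2}$, since $w_{k-1}=x_k-(2\Lambda-\kappa)x_{k-1}+\Lambda x_{k-2}$. Also $\|w_k\|\le CZ_k$. Inequalities (17)–(19) therefore give
$$V_{k+1}-\Lambda V_k\le-\nu Z_k^2-2\epsilon_k\rho\Lambda\|v_k\|^2+C\hat\epsilon_k\big(Z_k\sqrt{V_k}+\hat\epsilon_kV_k\big).\tag{20}$$

*Step 5: The polynomial factor.* The definition of $w_k$ and (16) show that
$$\|x_{k+1}\|\le C\big(Z_k+\sqrt{V_k}\big),\qquad\|q_{k+1}\|\le C\big(Z_k+\hat\epsilon_k\sqrt{V_k}\big).$$
Since $\psi(x_{k+1})\le\langle q_{k+1},x_{k+1}\rangle$ and $\chi_k\le\langle p_k,y_k\rangle$, it follows that
$$0\le V_{k+1}-Q_{k+1}\le C\big(Z_k^2+Z_k\sqrt{V_k}+\hat\epsilon_kV_k\big).$$
Substitute (14) into (20), and use this bound to replace $\epsilon_kQ_{k+1}$ by $\epsilon_kV_{k+1}$. For $k\ge K$, Young's inequality absorbs the error terms containing $Z_k$ into $-\nu Z_k^2$, at the cost of $C\hat\epsilon_k^2V_k$. Hence
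$$(1+\epsilon_k)V_{k+1}+\epsilon_kH_{k+1}\le\Lambda(V_k+\epsilon_kH_k)+C\hat\epsilon_k^2V_k.\tag{21}$$

Put $U_k=V_k+\epsilon_kH_k$. As $|H_k|\le CV_k$, we have $V_k/2\le U_k\le2V_k$ for $k\ge K$. The left side of (21) equals
$$(1+\epsilon_k)U_{k+1}+(\epsilon_k-\epsilon_{k+1}-\epsilon_k\epsilon_{k+1})H_{k+1}.$$
The sequence $b_k=\hat\epsilon_k^2+\hat\epsilon_{k+1}^2+|\epsilon_{k+1}-\epsilon_k|$ is summable, and (21) gives
$$(1+\epsilon_k-Cb_k)U_{k+1}\le\Lambda(1+Cb_k)U_k.$$
So $U_{k+1}\le\Lambda e^{-\epsilon_k+Cb_k}U_k$ for $k\ge K$. By (2), $Q_k\le V_k\le Ck^{-r}\Lambda^kV_K$ for $k\ge K$.

Finally, $\operatorname{prox}_\psi$ is nonexpansive and fixes $0$. By (15), each of $x_{k+1}$, $p_k$, and $q_{k+1}$ therefore has norm at most $C\|y_k\|$. Together with the bounds on $\psi$ and $\chi$ just used, this shows that $V_K$ and $Q_1,\dots,Q_K$ are at most $C(\|x_0\|^2+\|x_1\|^2)$. Since $Q_k$ is positive definite in $(x_k,x_{k-1})$, the proposition follows. □

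## 4 Main Results

We first treat quadratic games, with no assumption on the matrix or on the step size.

**Theorem 1** (Spectral characterization for arbitrary quadratic games). *Let $\mathcal G$ be any real square matrix, let $s>0$, and assume (2).*

*(a) **Instability.** If $s\mathcal G$ has an eigenvalue outside $\overline\Omega$, then $\|(x_k,x_{k-1})\|$ grows exponentially for all initial data outside a proper subspace.*

*(b) **Stability.** The iteration is stable if and only if all of the following hold:*

- *(i) every eigenvalue of $s\mathcal G$ lies in $\overline\Omega$;*
- *(ii) every Jordan block of $s\mathcal G$ with eigenvalue on $\Gamma$ has size at most $1+r/2$;*
- *(iii) if $\mathcal G$ is singular, then $r>1$ and the eigenvalue $0$ is semisimple.*

*(c) **Convergence.** All trajectories converge if and only if (i)–(iii) hold with strict inequality in (ii). The limit is then $0$ for nonsingular $\mathcal G$, and otherwise it is*
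$$\Pi\big(x_0+\gamma(x_1-x_0)\big),\qquad\gamma=\sum_{i\ge1}\prod_{j=1}^{i-1}\beta_j,$$
*where $\Pi$ projects onto $\mathbb N(\mathcal G)$ along $\mathcal R(\mathcal G)$. The distance to $\mathbb N(\mathcal G)$ decays geometrically if no eigenvalue of $s\mathcal G$ lies on $\Gamma$. Otherwise it is $O(k^{d-1-r/2})$, where $d$ is the largest block size on $\Gamma$, and this exponent is attained.*

*Proof.* *Part (a).* Let $w^\top s\mathcal G=zw^\top$ with $w\ne0$ and $z\notin\overline\Omega$. The pair $(w^\top x_k,w^\top x_{k-1})$ evolves by $\Phi_k(z)$. By Lemmas 1 and 2, it grows exponentially unless $\Psi(w^\top x_1,w^\top x_0)^\top=0$. This linear condition is nontrivial over $\mathbb C$, so it defines a proper subspace of the real initial data.

*Parts (b) and (c).* It suffices to consider one Jordan block $J$ of $s\mathcal G$, with eigenvalue $z\in\overline\Omega$ and size $d$.

If $z\in\Omega$, then $M(J,\beta_k)$ tends to a matrix of spectral radius less than one. In a suitable norm these matrices are eventually uniform contractions, so $\Phi_k(J)$ decays geometrically.

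If $z\in\Gamma$, the nonzero entries of $\Phi_k(J)$ are those of $\Phi_k^{(j)}(z)/j!$ for $j<d$. Lemma 2 gives $\|\Phi_k(J)\|\asymp k^{d-1-r/2}$. When $d=1+r/2$, formula (4) with $j=d-1$ also shows that there is no limit, because $|\zeta(z)|=1$ and $\zeta(z)\ne1$.

If $z=0$ and $d=1$, then $x_k=x_0+(x_1-x_0)\sum_{i=1}^k\prod_{j<i}\beta_j$. Since $\prod_{j<i}\beta_j\asymp i^{-r}$, the sum converges for $r>1$ and is unbounded for $r\le1$.

If $z=0$ and $d\ge2$, choose $u$ with $Ju\ne0$ and $J^2u=0$, and start from $x_0=x_1=u$. Then $x_k=u-a_kJu$, where $a_0=a_1=0$ and $a_{k+1}-a_k=\beta_k(a_k-a_{k-1})+1\ge1$. This trajectory is unbounded. □

**Corollary 1.1** (Admissible steps). *Let $\lambda\neq0$ and write $1/\lambda=a+ib$. Then $s\lambda\in\overline\Omega$ if and only if $|\arg\lambda|\le\pi/6$ and*
$$\tfrac23\big(a-\sqrt{a^2-3b^2}\big)\le s\le\tfrac23\big(a+\sqrt{a^2-3b^2}\big).\tag{22}$$
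*For $r>1$, the iteration is stable for all sufficiently small $s$ if and only if the spectrum of $\mathcal G$ lies in $\mathbb R_{\ge0}$ and the eigenvalue $0$, if present, is semisimple.*

*Proof.* The condition $s\lambda\in\overline\Omega$ reads $3s^2-4as+4b^2\le0$, which gives the first claim. It holds for arbitrarily small $s$ only when $\lambda>0$, and in that case $s\lambda\in\Omega$ for small $s$. Now apply Theorem 1. □

For normal or diagonalizable $\mathcal G$, the last condition is the criterion of [12, 13].

We turn to nonlinear games. For $\ell<\mu$, define the worst-case squared error
$$\mathcal W_k=\sup\frac{\|x_k-x^\star\|^2+\|x_{k-1}-x^\star\|^2}{\|x_1-x^\star\|^2+\|x_0-x^\star\|^2}.$$
The supremum runs over all games in $\mathcal C(\mu,L,\ell)$, in all dimensions, and all $(x_0,x_1)\ne(x^\star,x^\star)$.

**Theorem 2** (Exact threshold and rate for near-potential games). *Assume (2) and $0<s\le\min\{1/L,1/(2\mu)\}$. Let $\Lambda$ and $\ell^\star$ be given by (6) and (7).*

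*(a) **Global convergence.** If $\ell\le\ell^\star$, then $\Lambda\le1$ and*
$$\mathcal W_k\asymp k^{-r}\Lambda^k,$$
*with constants depending only on $s\mu$, $s\ell$, and $(\beta_k)$. A single game $\mathsf G_\lambda$ attains this order. In particular, convergence is geometric for $\ell<\ell^\star$, and at $\ell=\ell^\star$ the worst-case error is of order exactly $k^{-r/2}$.*

*(b) **Instability.** If $\ell>\ell^\star$, then $\mathcal C(\mu,L,\ell)$ contains a strongly monotone game $\mathsf G_\lambda$ in which almost every trajectory grows exponentially.*

*(c) **Spectral form.** NAGD converges from every initial condition in every game of $\mathcal C(\mu,L,\ell)$ if and only if the disc $|z-s\mu|\le s\ell$ lies in $\overline\Omega$.*

*Proof.* We first construct the slowest mode. Suppose that
$$\Lambda(2-\theta)^2<4.\tag{23}$$
This holds for $\ell\le\ell^\star$, since then $\Lambda\le1$, $\theta<1$, and either $\theta>0$ or $\Lambda<1$. By continuity it also holds for $\ell$ slightly above $\ell^\star$.

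Under (23), the equation $\zeta^2-(2\Lambda-\kappa)\zeta+\Lambda=0$ has a non-real root $\zeta$, with $|\zeta|^2=\Lambda$ and $|2\zeta-1|^2=1+2\kappa$. Put $z=1-\zeta^2/(2\zeta-1)$.

Apply Lemma 3 to the sequence $x_k=\zeta^k$ in $\mathbb C=\mathbb R^2$. Here $w_k=0$, $Q_{k+1}=\Lambda Q_k$, and $x_{k+1}=(1-z)\bar y_k$. So (10) and (11) become
$$(m-z)\bar y_k=\theta n_{k+1},\qquad\theta|n_{k+1}|^2=\omega|\bar y_k|^2.$$
As $\bar y_k\ne0$, we get $|z-m|^2=\theta\omega=\delta^2$. Thus $\mathsf G_{z/s}\in\mathcal C(\mu,L,\ell)$.

The roots of (3) at this $z$ are $\zeta$ and $\zeta/(2\zeta-1)$. If $\ell>0$, then $\kappa>0$, so $\zeta$ has strictly larger modulus, and $z\notin[0,1]$ by Lemma 1.

*Part (a).* The upper bound is Proposition 1. For the lower bound, $\mathcal W_k\ge\|\Phi_k(z)\|^2$. If $\ell>0$, this is of order $k^{-r}\Lambda^k$ by Lemma 2. If $\ell=0$, then $z=m$ and $\Lambda=\rho$, and
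$$\|\Phi_k(z)\|^2\ge|\det\Phi_k(z)|=\rho^{k-1}\prod_{j<k}\beta_j\asymp k^{-r}\Lambda^k.$$

*Part (b).* The classes increase with $\ell$, so we may take $\ell\in(\ell^\star,\mu)$ close enough to $\ell^\star$ for (23) to hold. By (8), $|\zeta|^2=\Lambda>1$. Hence $z\notin\overline\Omega$, and Theorem 1(a) applies to $\mathsf G_{z/s}$.

*Part (c).* If $\ell>\ell^\star$, the proof of (b) gives both a divergent game and a point of the disc outside $\overline\Omega$. If $\ell\le\ell^\star$, all games in the class converge by (a). These include $\mathsf G_{z'/s}$ for every $z'$ in the disc, so $z'\in\overline\Omega$ by Theorem 1(a). □

**Corollary 2.1** (Size of the threshold). *Under (5), $0.68\,\mu\sqrt{s\mu}<\ell^\star<\mu\sqrt{s\mu}$, and $\ell^\star/(\mu\sqrt{s\mu})\to1$ as $s\mu\to0$.*

*Proof.* By (7), $(\ell^\star)^2/(s\mu^3)=(1+\tau+\tau^2)/(1+\tau)^3$. This decreases from $1$ as $\tau$ increases from $0$. Since $m\le\rho$, we have $\tau\le(\sqrt5-1)/2$, where its value exceeds $0.47$. □

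### 4.1 Remarks on the Continuous-Time Model

Near the origin, $\Gamma$ is a cusp with $|\Im z|\sim(\Re z)^{3/2}$. As $s\to0$, every fixed non-real eigenvalue therefore leaves the region $\overline\Omega/s$. What the limit discards is the damping obtained by evaluating $F$ at the extrapolated point, known in optimization as the gradient correction [14]. Corollary 2.1 measures how much non-potential interaction this damping can offset.

For $r=3$, the rate $t^{-3/2}$ of [12] has a discrete counterpart $k^{-3/2}$. It appears for semisimple eigenvalues on $\Gamma$, and for the whole nonlinear class at $\ell=\ell^\star$.

## 5 Numerical Examples

The values below are evaluated from the formulas above, with $r=3$.

### 5.1 Complex Eigenvalues

The matrix $\left[\begin{smallmatrix}6&1.5\\-1.5&6\end{smallmatrix}\right]$ illustrates instability of the differential equation in [12]. Its eigenvalues are $6\pm1.5i$, and the endpoints in (22) are approximately $0.0103$ and $0.1988$. The algorithm converges geometrically for steps strictly between the endpoints, and at rate $k^{-3/2}$ at either endpoint. It is exponentially unstable for all other steps.

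### 5.2 Defective Matrices

Let $\mathcal G$ be a Jordan block of size $d$ with eigenvalue $1$. For $s<4/3$, convergence is geometric whatever the value of $d$. At $s=4/3$, the worst-case error is of order $k^{-3/2}$, $k^{-1/2}$, and $k^{1/2}$ for $d=1,2,3$, respectively.

### 5.3 A Nonlinear Class

For $\mu=3$, $L=7$, and $s=1/7$, we have $\tau=1/2$ and $\ell^\star=\sqrt2$. Every game in $\mathcal C(3,7,\sqrt2)$ satisfies $\|x_k-x^\star\|=O(k^{-3/2})$, whatever its dimension and constraints. The order is attained by $\mathsf G_\lambda$ with $\lambda=\frac7{16}(5+i\sqrt7)$, for which $|\lambda-3|=\sqrt2$ and $\lambda/7\in\Gamma$.

## 6 Discussion and Conclusion

One region of the complex plane governs NAGD both in individual quadratic games and, under the step restriction (5), in the worst case over near-potential games.

**The role of the spectrum.** A real spectrum is necessary for stability only in the limit of vanishing steps. At a fixed step, the relevant set is $\overline\Omega$, and Jordan structure affects stability only on its boundary.

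**Implications for algorithm design.** Reducing the step size can destroy convergence in a non-potential game. With $s=1/L$ and $L\ge2\mu$, NAGD tolerates a non-potential part with Lipschitz constant of order $\mu\sqrt{\mu/L}$. Without momentum, the iteration is Lipschitz with constant $1-s\mu+s\ell$, so it tolerates every $\ell<\mu$.

**Extensions.** Theorem 2 makes no claim for steps outside (5), and its multiplicative constants are not explicit. It is a worst-case statement, so an individual game with $\ell>\ell^\star$ may still converge. The exact nonlinear threshold for larger steps is left open.
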